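# POMDPs with Free Steps: Optimal Total Cost Is Approximable with Any Informative Cost Sensor and Can Be Uncomputable without One

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum expected total cost of a partially observable Markov decision process (POMDP) can be approximated if every step outside the goal has positive cost. It cannot be approximated if costs may be negative. We settle the case in between, where costs are nonnegative and undiscounted and the agent is not obliged to reach a goal. (1) We give an algorithm that approximates the optimal cost whenever the agent receives an informative signal of whether each step was costly, however noisy the signal is. More generally, the algorithm succeeds unless it finds a costly recurrent behavior that is statistically identical to a cost-free one. (2) Without such a signal, approximation is undecidable, even if all costs are 0 or 1 and the goal is one step away from every state. (3) The finite optimal costs of POMDPs with rational data are exactly the nonnegative left-computably-enumerable reals. In particular, a single finite POMDP has an uncomputable optimal cost.

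## 1 Introduction

**Total cost in POMDPs.** A POMDP describes an agent that controls a finite stochastic system through incomplete observations. When costs measure fuel, money or damage, the natural objective is their expected undiscounted sum. In a *Goal-POMDP*, every step costs something until a goal is reached. The Goal-HSVI algorithm [Horák *et al.*, 2018] solves such problems with lower and upper bounds that provably meet. Its authors call the positivity of costs essential, because negative costs make approximation undecidable [Chatterjee *et al.*, 2016].

**Free steps.** That argument leaves out zero costs. A healthy machine can run for free, and so can a network without an intruder. In such problems the agent tries to reach and keep a condition in which it no longer pays, and it may never be sure that it has succeeded. Minimizing a nonnegative total cost is the classical *negative dynamic programming* criterion [Strauch, 1966]. It contains Goal-POMDPs, discounted POMDPs and the minimization of a failure probability. We ask whether its value can be approximated.

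**Previous results.** With positive costs the value is approximable, also in the presence of dead ends [Chatterjee *et al.*, 2016; Horák *et al.*, 2018]. One-sided bounds for total-reward objectives are computed in [Bork *et al.*, 2022]. Reachability and long-run average values are not approximable [Condon and Lipton, 1989; Madani *et al.*, 2003]. Reachability becomes approximable under assumptions on what is learned about the state [Asadi *et al.*, 2025; Fijalkow *et al.*, 2026].

For reachability and long-run averages, finite-memory policies approach the optimum [Chatterjee *et al.*, 2022]. What cannot be certified there is that no better policy exists. For nonnegative total cost the situation is reversed: finite-horizon values converge from below, and the question is whether upper bounds can be made to converge. To our knowledge this question has been open.

**Our contributions.** All results concern finite POMDPs with rational data and nonnegative costs, with no constraint that the goal be reached.

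(1) We isolate the obstacle to approximation. An *impostor* is a costly recurrent behavior of a finite controller that generates the same observable process as a cost-free one. Our algorithm either finds an impostor, or decides whether the value is finite and, if so, returns an $\epsilon$-optimal policy (Theorem 1). It succeeds for observed costs, for noisy cost signals, and for almost every observation function of full support (Corollaries 1 and 2).

(2) Suppose the agent observes nothing before the goal and all costs are 0 or 1. Then no algorithm distinguishes value at most $\epsilon$ from value 1, and finiteness of the value is $\Sigma^0_2$-complete. Every nonnegative left-computably-enumerable real is the value of such a POMDP (Theorem 2).

(3) These results give a dichotomy. Let the agent receive a signal drawn from $\nu_0$ after each free step and from $\nu_1$ after each costly step. The POMDPs with this sensor are approximable **if and only if** $\nu_0\ne\nu_1$ (Theorem 3).

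## 2 Nonnegative-Cost POMDPs and Previous Algorithm

A POMDP has finite sets $\mathcal S$, $\mathcal A$ and $\mathcal O$ of states, actions and observations, and an initial belief $b_0$. Playing $a$ in state $s$ costs $c(s,a)\ge0$. It leads to state $s'$ with observation $o$ with probability $P_a(s',o|s)$. All numbers are rational. A step is *free* if its cost is zero, and *costly* otherwise.

The goal state $g$ is absorbing and free, and the observation $o_g$ is received exactly when the new state is $g$. The goal need not be reachable. If it is reachable from every state, the POMDP has *no dead ends*. A POMDP is *blind* if it has only one observation besides $o_g$.

A policy maps action-observation histories to distributions over actions. Let $V^*(b)\in[0,\infty]$ be the infimum of the expected total cost from belief $b$. Let $V_T(b)$ be the minimum expected cost of the first $T$ steps, which is a computable rational. We omit the argument when it is $b_0$.

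Every policy is a mixture of deterministic ones. The deterministic policies form a compact space on which the $T$-step cost is continuous. Those whose $T$-step cost is at most $\sup_t V_t$ form nonempty closed sets that decrease with $T$, so these sets have a common element. Hence an optimal deterministic policy exists, and
$$V_T\uparrow V^*. \tag{1}$$

A class of POMDPs is *approximable* if some algorithm, given a member and a rational $\epsilon>0$, returns $\infty$ when $V^*=\infty$ and a rational within $\epsilon$ of $V^*$ otherwise.

One could additionally require the goal to be reached almost surely. That variant is inapproximable even with observed costs, by a direct reduction from [Madani *et al.*, 2003]. Make the letters of a probabilistic automaton free, and add an action that leads to the goal and costs 1 in rejecting states. We do not consider this variant further.

**Cost sensors.** A *cost sensor* is a pair $(\nu_0,\nu_1)$ of rational distributions on a finite set of signals. A POMDP equipped with it appends a signal to each observation. The signal is drawn afresh from $\nu_0$ after a free step and from $\nu_1$ after a costly one. The sensor is *informative* if $\nu_0\ne\nu_1$.

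**Impostors.** A *controller* has finitely many nodes, each with an action and with a successor node for every observation. It induces a finite Markov chain on state-node pairs. Each recurrent class of this chain, started in its stationary distribution, generates a stationary sequence of actions and observations. We call the distribution of this sequence the *law* of the class. A class is *costly* if it contains a costly step, and *free* otherwise. An *impostor* is a costly class that has the same law as a free class of the same chain.

**Goal-HSVI.** Goal-HSVI assumes positive costs and no dead ends. It initializes its upper bound with the uniform policy and improves it by point-based updates. Trials are cut off at a depth inversely proportional to the least cost of a step. This is sound because a policy of bounded cost is unlikely to stay away from the goal for that long.

## 3 Goal-HSVI and Free Steps

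Both ingredients fail on a small example. There are two non-goal states, *ok* and *leak*, with $b_0(\textit{leak})=\beta\in(0,1)$. The action *wait* preserves the state, and costs 0 in *ok* and 1 in *leak*. The action *quit* costs 1 and leads to the goal.

**A long cheap prefix need not have a cheap continuation.** If the agent is blind, then $V_T=\min(1,\beta T)$ while $V^*=1$. The agent has to quit, however unlikely the leak is. Under the controller that always waits, *leak* is an impostor.

*Solution:* Section 4 shows that, in the absence of impostors, unlikely states contribute little to the cost. Section 5 shows that there is no general solution in their presence.

**Finite-memory upper bounds need not converge.** Add a sensor that beeps with probability $1/3$ after a free step and $2/3$ after a costly one. Let the agent quit once beeps outnumber silences by $L$. In *ok* this happens with probability $2^{-L}$, and in *leak* it takes $3L$ steps on average. Thus
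$$V^*\le 2^{-L}+\beta(3L+1),$$
so $V^*$ tends to zero with $\beta$.

Yet every finite-memory policy costs at least 1. Its memory is a finite Markov chain with the same transition graph in both states, so it quits almost surely in both or in neither. In the second case its cost is infinite. Every upper bound of Goal-HSVI is the cost of a finite-memory policy, so that bound never drops below 1.

*Solution:* We use policies that run a sequential statistical test with an unbounded counter.

## 4 Approximation without Impostors

The agent will guess a set of states from which it can avoid all costs, and act on this guess until a test rejects it. Allowed actions are taken from [Chatterjee *et al.*, 2016]. The test is in the tradition of [Wald, 1947] and of monitors for hidden Markov chains [Kiefer and Sistla, 2016]. The search for a cheap block of steps is close in spirit to the analysis of halting probabilities in [Condon and Lipton, 1989].

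We may assume that some cost is positive. Let $c_+$ and $c_{\max}$ be the least positive cost and the largest cost. Let $p$ be the least positive value of $P_a(s',o|s)$.

### 4.1 Allowed and Free Actions

A *support* is a nonempty set of states. For $B\subseteq\mathcal S$, put
$$B^{ao}=\{s' : P_a(s',o|s)>0\text{ for some }s\in B\}.$$
Let $\mathcal F$ be a family of supports. An action $a$ is *$\mathcal F$-allowed* at $B$ if every nonempty $B^{ao}$ belongs to $\mathcal F$. An *$\mathcal F$-policy from $B$* uses only actions that are $\mathcal F$-allowed at its current support.

A *hypothesis* is a pair $(X,B)$ with $\emptyset\ne X\subseteq B\in\mathcal F$. The agent knows that the state is in $B$ and supposes that it is in $X$. Let $Z_0$ contain all hypotheses. Let $Z_{j+1}$ contain those that have an action $a$ such that

1. $a$ is $\mathcal F$-allowed at $B$,
2. $c(x,a)=0$ for all $x\in X$, and
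3. $(X^{ao},B^{ao})\in Z_j$ whenever $X^{ao}\neq\emptyset$.

These sets decrease and stabilize within $D=3^{|\mathcal S|}$ iterations. Write $Z_{\mathcal F}=Z_D$. The *free action* of a hypothesis in $Z_{\mathcal F}$ is the first action, in a fixed order, that satisfies the three conditions for $j=D$. Put $\delta=c_+p^D$.

**Lemma 1.** *Let $(X,B)$ be a hypothesis outside $Z_{\mathcal F}$. For every $\mathcal F$-policy from $B$, the expected costs of the first $D$ steps from the states of $X$ sum to at least $\delta$.*

*Proof.* It suffices to consider deterministic policies. By induction on $j$, if such a policy pays nothing in its first $j$ steps from any state of $X$, then $(X,B)\in Z_j$. Since $(X,B)\notin Z_D$, some path of fewer than $D$ steps leads from $X$ to a costly step. This path has probability at least $p^D$. □

Call $\mathcal F$ *good* if the following hold for every $B\in\mathcal F$:

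- Some action is $\mathcal F$-allowed at $B$.
- For each $s\in B$, some path of $\mathcal F$-allowed actions and positive-probability transitions leads from state $s$ and support $B$ to a state $s'$ and support $B'$ with $(\{s'\},B')\in Z_{\mathcal F}$.

Let $\mathcal W$ consist of the supports $B$ for which a single policy has finite cost from all states of $B$.

**Lemma 2.** *A policy that has finite cost from all states of $B$ is a $\mathcal W$-policy from $B$. The family $\mathcal W$ is good.*

*Proof.* Let $\pi$ be such a policy, started from the uniform belief on $B$. After a history of positive probability, every state of the current support has positive probability. The continuation of $\pi$ therefore has finite cost from each of these states, and the support belongs to $\mathcal W$. This proves the first claim and the first condition of goodness.

Fix $s\in B$. The total cost from $s$ is finite, so for some $t$ the steps $t+1,\dots,t+D$ have expected cost less than $\delta$. Hence, at time $t$, some history and state $s'$ of positive probability give these steps a conditional cost less than $\delta$. If $B'$ is the support after that history, then $(\{s'\},B')\in Z_{\mathcal W}$ by Lemma 1. □

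Enlarging $\mathcal F$ enlarges both the sets of allowed actions and $Z_{\mathcal F}$. So a union of good families is good. From now on, $\mathcal F$ is the largest good family. It can be computed by exhaustive search, and it contains $\mathcal W$.

### 4.2 Testing a Hypothesis

Consider the controller that keeps a hypothesis $(X,B)\in Z_{\mathcal F}$, plays its free action, and updates both sets. It induces a Markov chain $\mathcal K$ on triples $(s,X,B)$ with $s\in B$. When $X$ becomes empty, the chain moves to an absorbing state $\bot$. The agent can see when this happens. The triples with $s\in X$ form a closed set without costly steps.

We can decide whether the recurrent classes of $\mathcal K$ other than $\bot$ include an impostor. Their stationary distributions are rational, and equality of two laws is an instance of the decidable equivalence problem for probabilistic automata [Tzeng, 1992].

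**Lemma 3.** *Suppose that $\mathcal K$ has no impostor. Given a rational $\eta\in(0,1)$, one can compute a number $\kappa(\eta)$ and a stopping rule $\tau_\eta$ with the following properties. The rule depends only on the initial hypothesis and the action-observation history, and it stops at the latest on reaching $\bot$. Moreover:*

1. *From a triple with $s\in X$, it ever stops with probability at most $\eta$.*
2. *From every triple, the expected cost before stopping is at most $\kappa(\eta)$.*

*Proof.* The law of a recurrent class is stationary and ergodic. Distinct ergodic laws are mutually singular, and hence linearly independent. The linear relations among their marginals on $(\mathcal A\times\mathcal O)^\ell$ form finite-dimensional spaces that decrease with $\ell$ and have trivial intersection. So the marginals are linearly independent for some $\ell$, which we find by search.

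No law belongs to both a costly and a free class. By solving a linear system, we obtain a rational function $\varphi$ on $(\mathcal A\times\mathcal O)^\ell$ with mean $+1$ in every costly class and mean $-1$ in every free class.

Extend the chain so that its state $z_t$ also records the last $\ell$ actions and observations. Set $\varphi=0$ at $\bot$ and on incomplete records. Let $K$ be the extended transition matrix, and let $\psi(z)$ be the expected long-run average of $\varphi$ from $z$. The Poisson equation $\varphi=\psi+h-Kh$ of a finite chain has a computable rational solution $h$. With $Y_t=\sum_{j<t}\varphi(z_j)$, the process
$$M_t=Y_t-\sum_{j<t}\psi(z_j)+h(z_t)-h(z_0) \tag{2}$$
is a martingale, since its increments are $h(z_{t+1})-Kh(z_t)$.

Let $\sigma$ be the time at which the extended chain enters a recurrent class, possibly $\bot$. Compute an integer $H\ge1$ that bounds $|\varphi|$, $2|h|$ and $\mathbb E\sigma$ at every state. For an integer $L\ge H$, let $\tau_\eta$ be the first $t$ with $Y_t\ge L$ or $z_t=\bot$.

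If $s\in X$, then $\bot$ is never reached and $\psi=-1$ throughout. Thus $Y_t\ge L$ implies $M_t\ge L-H+t$. By Azuma's inequality,
$$\Pr(\tau_\eta<\infty)\le\sum_{t\ge1}e^{-(L-H+t)^2/(2tH^2)}\le 2H^2e^{-(L-H)/H^2}.$$
Choose $L$ so that this is at most $\eta$.

Now start from any triple. The expected cost before $\sigma$ is at most $c_{\max}H$. Further cost arises only if $\tau_\eta>\sigma$ and the class entered is costly. In that class $\psi=1$. We have $Y_\sigma\ge-H\sigma$, and $Y_t\le L+H$ for $t\le\tau_\eta$. Apply optional stopping to (2) at $\min(\tau_\eta,\sigma+n)$ and let $n\to\infty$. This bounds the conditional expectation of $\tau_\eta-\sigma$ by $L+2H+H\sigma$. So $\kappa(\eta)=c_{\max}(L+4H^2)$ suffices. □

### 4.3 The Algorithm

The following *fallback policy* takes over the role of the uniform policy in Goal-HSVI.

**Lemma 4.** *Suppose that $\mathcal K$ has no impostor. One can compute $C\ge1$ and, for each $B\in\mathcal F$, an $\mathcal F$-policy whose cost is at most $C$ from every state of $B$. In particular, $\mathcal F=\mathcal W$.*

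*Proof.* Let $N=|\mathcal S|2^{|\mathcal S|}$. The policy makes a sequence of attempts. In an attempt, it draws $j\in\{0,\dots,N-1\}$ uniformly and plays $j$ uniformly random allowed actions, reaching some support $B'$. It then draws $x\in\mathcal S$ uniformly. If $(\{x\},B')\in Z_{\mathcal F}$, it plays free actions from this hypothesis until $\tau_{1/2}$. Then the next attempt begins.

Condition on the state and support at the start of an attempt. Since $\mathcal F$ is good, a path of length less than $N$ leads to a state $s'$ and support $B'$ with $(\{s'\},B')\in Z_{\mathcal F}$. The attempt follows this path, draws $x=s'$ and never ends with probability at least
$$\xi=\frac{(p/|\mathcal A|)^N}{2N|\mathcal S|}.$$
So the expected number of attempts is at most $1/\xi$. Each has conditional expected cost at most $Nc_{\max}+\kappa(1/2)$. Take $C=\max\{1,(Nc_{\max}+\kappa(1/2))/\xi\}$. □

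Assume without loss of generality that $\epsilon\le1$. Algorithm 1 uses the parameters
$$\eta=\frac{\epsilon}{3C},\qquad \theta=\frac{\epsilon}{3|\mathcal S|(\kappa(\eta)+C)},\qquad T=D\left\lceil\frac{3C^2}{\epsilon\theta\delta}\right\rceil. \tag{3}$$

```
1  F ← the largest good family
2  if supp(b0) ∉ F then return ∞
3  if the chain K has an impostor then return it
4  π ← a deterministic F-policy minimizing the expected cost of T steps
5  v ← the expected cost of these T steps
6  split the T steps into blocks of length D
7  t ← the number of steps before a block of least expected cost
8  return v and the following policy:
9      follow π for t steps, reaching a belief b
10     B ← supp(b);  X ← {x : b(x) ≥ θ}
11     if (X,B) ∈ Z_F then play free actions until τ_η
12     follow the fallback policy
```
Algorithm 1: Approximation of nonnegative total cost.

**Theorem 1.** *Given a POMDP with nonnegative costs and a rational $\epsilon\in(0,1]$, Algorithm 1 terminates in one of three ways. It returns an impostor, or it correctly reports $V^*=\infty$, or it returns a rational $v\le V^*$ together with a policy of expected total cost at most $v+\epsilon$. In particular, POMDPs without impostors are approximable.*

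*Proof.* Line 2 is correct because $\mathcal W\subseteq\mathcal F$. Suppose that line 4 is reached. By Lemma 4, $V^*\le C$ and $\mathcal F=\mathcal W$. By Lemma 2, an optimal policy is an $\mathcal F$-policy. Hence $v\le V^*\le C$, and the block chosen on line 7 has expected cost at most $CD/T$.

The first $t$ steps of the returned policy cost at most $v$. The set $X$ is nonempty because $\theta\le1/|\mathcal S|$.

Suppose that $(X,B)\in Z_{\mathcal F}$. From a state of $X$, nothing is paid unless the test stops, so the remaining cost is at most $\eta C$. The other states have total probability at most $|\mathcal S|\theta$, and the remaining cost from each is at most $\kappa(\eta)+C$. By (3), the remaining cost from $b$ is at most $2\epsilon/3$.

Suppose that $(X,B)\notin Z_{\mathcal F}$. By Lemma 1, the chosen block of $\pi$ then has conditional cost at least $\theta\delta$. So this case has probability at most $CD/(T\theta\delta)\le\epsilon/(3C)$. The remaining cost in it is at most $C$.

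The expected total cost is therefore at most $v+2\epsilon/3+\epsilon/3$. □

**Corollary 1.** *Each of the following conditions excludes impostors, and hence defines an approximable class.*

1. *Some function of the action and observation has mean zero on every free step and positive mean on every costly step. This covers observed costs, unbiased cost estimates and every informative cost sensor.*
2. *All costs outside the goal are positive.*
3. *Every policy has finite cost from every state, as in discounted and failure-probability problems.*

*Proof.* In the first case, the stationary mean of the function is zero in a free class and positive in a costly one. For a sensor, choose a signal $z$ with $\nu_1(z)>\nu_0(z)$, and use its indicator minus $\nu_0(z)$. In the second case, free classes always emit $o_g$ and costly classes never do. In the third case, there are no costly classes. □

Failure of the algorithm also requires a coincidence in the observation probabilities.

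**Corollary 2.** *Fix costs and transition probabilities $P_a(s,s')$, and let $P_a(s',o|s)=P_a(s,s')Q_a(o|s')$. Assume that there are at least two observations besides $o_g$, and that $Q_a(o|s')>0$ whenever $o\ne o_g$ and $s'\ne g$. For every such $Q$ outside a finite union of hyperplanes, Algorithm 1 returns no impostor.*

*Proof.* Support updates depend only on the action and on whether $o=o_g$. Hence $\mathcal F$ and the transition matrix of $\mathcal K$ do not depend on $Q$. A class inside the goal is distinguished from every costly class by $o_g$.

Take a costly class and a free class outside the goal. Let $\mu(a,s,a')$ and $\mu'(a,s,a')$ be their stationary probabilities that action $a$ leads to state $s$ and is followed by action $a'$. The cost rates differ, so $\mu\neq\mu'$. Equality of the two laws requires
$$\sum_s(\mu-\mu')(a,s,a')\,Q_a(o|s)=0\qquad\text{for all }a,a'\text{ and }o\ne o_g.$$
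For fixed $a$ and $o$, the numbers $Q_a(o|s)$ with $s\ne g$ range independently over $(0,1)$. So at least one of these equations defines a proper hyperplane. There are finitely many pairs of classes. □

## 5 Hidden Costs

We now build a blind POMDP in which the agent must recite ever longer parts of the run of a counter machine. An impostor state prevents it from stopping.

Counter updates are checked by a variant of Freivalds' equality test [Freivalds, 1981], applied to repeated runs as in [Condon and Lipton, 1989]. Ever longer blocks with vanishing error appear in [Baier *et al.*, 2008; Gimbert and Oualhadj, 2010]. Our construction multiplies the error of each block by the length of the next one. This forces the agent to visit every sufficiently large scale of lengths.

### 5.1 Scoring Runs of a Counter Machine

A *counter machine* has finitely many control states and counters, with the counters initially zero. Its next step is determined by the control state and by which counters are zero. A step changes the control state and changes each counter by at most one, keeping it nonnegative. Our machines run forever.

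Some control states are *red*. Number the configurations of the run from 1, and let $R$ be the set of indices of red configurations. Put $\rho(x)=|R\cap[1,x]|$.

A *weighted automaton* has nonnegative rational weights. It maps a word to the sum, over its accepting paths, of the product of the weights along the path. These functions are effectively closed under sums and pointwise products. They include the indicators of regular languages.

**Lemma 5.** *From a counter machine one can construct a weighted automaton $f$ over an alphabet $\Sigma$ such that:*

1. *For every $k\ge1$, some word $y_k$ of length $k^3$ has $f(y_k)\le k^2(\rho(k)+3)$.*
2. *For all sufficiently large $n$, every word $y$ of length $n$ has $f(y)\ge\frac14n^{2/3}\rho(n^{1/3}/2)$.*

*Proof.* A letter holds a control state, one bit for each counter, and flags that mark the ends of *rows* and *tables*. A row is a nonempty sequence of letters with a common control state. It represents the configuration in which each counter equals the number of letters whose corresponding bit is set. A table is a nonempty sequence of rows.

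A word is *well formed* if it is a nonempty sequence of tables such that, in each table, the first row is the initial configuration and every later row has the control state prescribed by the row before it. This is a regular condition. For other words we set $f(y)=|y|$.

For two consecutive rows of a table and a counter, the *defect* is the actual change of that counter minus the prescribed change. A table is *correct* if all its defects vanish. A correct table lists an initial part of the run. Put $\chi(e)=(2^e+2^{-e})/2$. For a well-formed word with $k$ tables, define
$$f(y)=\mathrm{red}(y)+\prod_{\text{defects }e}\chi(e)+\sum_{\text{tables}}\chi(k-\text{height})+\sum_{\text{rows}}\chi(k-\text{width}). \tag{4}$$
Here $\mathrm{red}(y)$ counts letters with a red control state. The height of a table counts its rows, and the width of a row counts its letters.

Each term is computed by a weighted automaton. For the first term, guess a red letter.

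For the product, fix a counter and a parity, and consider the disjoint pairs of consecutive rows whose first row has that parity within its table. For each pair, guess a sign with weight $1/2$. Multiply by $2^{\mp1}$ for each set bit in the first row and by $2^{\pm1}$ for each set bit in the second, and correct for the prescribed change. Then take the pointwise product over counters and parities.

For the two sums, guess a sign with weight $1/2$, and guess one table or one row. Multiply by $2^{\pm1}$ at the end of every table, and by $2^{\mp1}$ for each row of the chosen table or each letter of the chosen row.

For the first claim, let $y_k$ consist of $k$ correct tables of height $k$ whose rows have width $k$. The counters fit because they stay below $k$. Then $f(y_k)=k^2\rho(k)+1+k+k^2$.

For the second claim, the stated bound is less than $n$, so assume $f(y)<n$. Then $y$ is well formed. Since $\chi(e)\ge2^{|e|-1}$, all heights and widths are within $\Delta=1+\log_2n$ of $k$. It follows that $|k-n^{1/3}|\le\Delta$. Since $\chi(e)\ge5/4$ for $e\ne0$, at most $\log_{5/4}n$ tables are incorrect. For large $n$ there are therefore at least $n^{1/3}/2$ correct tables, and all heights and widths are at least $n^{1/3}/2$. The term $\mathrm{red}(y)$ gives the bound. □

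### 5.2 The POMDP

The actions are the letters of $\Sigma$ and two more, *check* and *reset*. A *round* is a word of $\Sigma^*$ followed by *check*. A *phase* is a finite action sequence whose last action is its only *reset*.

Take three weighted automata that compute $|y|$, $|y|$ and $f(y)$ on nonempty words. Normalize each to have one initial state without incoming edges and one distinct final state without outgoing edges, both of weight 1. Merge the three initial states into a state *start*.

Multiply the transition weights of the three automata by $\lambda$, $\lambda^{10}$ and $\lambda$, respectively. Here $1/\lambda\ge2$ is an integer so large that the weights leaving any state on any letter sum to at most 1. Read the weights as probabilities, and send the missing probability to a state *idle*, which ignores letters of $\Sigma$.

Add three states *safe*, *caught* and *debt*, which only *reset* can change. The remaining transitions and the costs are as follows.

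- On *check*, the first final state moves to *safe* and the second moves to *caught*. All other automaton states and *idle* move to *start*.
- On *reset*, the states *safe* and *debt* move to *start*. All other states move to *debt*.
- Every action costs 1 in *debt*. The action *check* costs 1 in the third final state, and we call this payment a *toll*. All other steps are free.

The POMDP is blind, and for now its goal is unreachable. It starts in *debt* with a probability $d_1\in(0,1)$ chosen below, and otherwise in *start*. A deterministic policy is an infinite word.

Consider a round whose word $y$ has length $n\ge1$, played from *start*. It ends in *safe* with probability $n\lambda^n$, in *caught* with probability $n\lambda^{10n}$, and otherwise in *start*. Its expected toll is $\lambda^nf(y)$.

Now play a phase $u$ from *start*, and let $r(u)$ be the probability that it ends in *debt*. Let its nonempty complete rounds have words $x_j$ of lengths $n_j$. Let $w_j\le n_j\lambda^{n_j}$ be the probability that *safe* is entered in round $j$. Then
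$$\sum_jw_j=1-r(u),\qquad \sum_jw_j\lambda^{9n_j}\le r(u),\qquad \mathrm{toll}(u)=\sum_jw_j\frac{f(x_j)}{n_j}. \tag{5}$$
The middle sum is the probability of being caught. The first two relations imply $r(u)>0$.

For a sequence of phases $u_1,u_2,\dots$, let $d_i$ be the probability of *debt* at the start of $u_i$. Then
$$\text{cost of }u_i=d_i|u_i|+(1-d_i)\,\mathrm{toll}(u_i),\qquad d_{i+1}=(1-d_i)\,r(u_i). \tag{6}$$
In particular, $0<d_i<1$ for every $i$.

Let $U_k$ be the phase that repeats the round with word $y_k$ exactly $9\lambda^{-k^3-1}$ times. For a finite sequence $u$ of phases, possibly empty, let $J(u)$ be its expected cost and $d(u)$ the probability of *debt* after it. Define
$$E(u,k)=J(u)+d(u)\,|U_k|+8/k.$$
This rational can be computed from the POMDP without running the counter machine.

**Lemma 6.** *For every finite sequence $u$ of phases, every $k\ge3$ and every $T$,*
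$$V_T\le E(u,k)+2\sum_{m\in R,\ m\le T}\frac1{\max(m,k)}. \tag{7}$$

*Proof.* Play $u\,U_kU_{2k}U_{4k}\cdots$. Consider one of the phases $U_l$, with $l=2^ik$, and put $n=l^3$.

From *start*, the probability of being caught in $U_l$ is at most $\lambda^{9n}$. The probability of reaching neither *safe* nor *caught* is at most
$$(1-n\lambda^n)^{9\lambda^{-n-1}}\le e^{-9n/\lambda}\le\lambda^{9n}.$$
Thus $r(U_l)\le2\lambda^{9n}$. Also $|U_l|\le27n\lambda^{-n-1}$. The cost paid in *debt* during the next phase $U_{2l}$ is therefore at most
$$2\lambda^{9n}\cdot27\cdot8n\,\lambda^{-8n-1}=432\,n\lambda^{n-1}\le1/l,$$
where we used $l\ge3$ and $\lambda\le1/2$.

By (5) and Lemma 5, $\mathrm{toll}(U_l)\le(\rho(l)+3)/l$. If $l>T$, no toll of $U_l$ falls within the first $T$ steps. So these steps cost at most
$$J(u)+d(u)|U_k|+\sum_{i\ge0}\frac{4+\rho(\min(2^ik,T))}{2^ik}.$$
The constant 4 contributes $8/k$. Each $m\in R$ with $m\le T$ contributes a geometric series with sum at most $2/\max(m,k)$. □

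Given a rational $\epsilon\in(0,1)$, set $k=\lceil16/\epsilon\rceil$ and $d_1=\epsilon/(2|U_k|)$. This completes the construction. Taking $u$ empty in (7) and using (1), we get
$$R=\emptyset\ \Longrightarrow\ V^*\le\epsilon. \tag{8}$$

**Lemma 7.** *The value $V^*$ is finite if and only if $\sum_{m\in R}1/m<\infty$. In that case, $\inf_uE(u,k)\le V^*+8/k$ for every $k$.*

*Proof.* If the sum converges, then $V^*<\infty$ by (7) and (1).

Conversely, take an optimal word and suppose that its cost is finite. It contains infinitely many resets, since otherwise a positive probability stays in *debt* forever. So it is a sequence of phases $u_1,u_2,\dots$. Write $r_i=r(u_i)$. By (6), the numbers $d_i|u_i|$, $d_i$ and $r_i$ all tend to zero. The prefixes $u=u_1\cdots u_i$ satisfy $J(u)\le V^*$ and $d(u)\to0$, which proves the claim about $E$.

For an integer $N$, let $i=i(N)$ be the least index from which all the numbers $r_{i'}$ are at most $\lambda^{10N}$. These numbers are positive, so $i(N)\to\infty$. For large $N$ we thus have
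$$r_i\le\lambda^{10N}<r_{i-1},\qquad d_{i-1}\le\tfrac12,\qquad d_i\le\tfrac12.$$

Consider the weights $w_j$ of the rounds of $u_i$. By (5), rounds with $n_j<N$ have total weight at most $r_i\lambda^{-9N}\le\lambda^N$. Rounds with $n_j\ge10N$ have total weight at most
$$|u_i|\lambda^{10N}\le|u_i|\,r_{i-1}\le2d_i|u_i|.$$
Both bounds tend to zero, while the sum of all weights tends to one. For large $N$, the rounds with $N\le n_j<10N$ therefore have total weight at least $1/2$. By (5), (6) and Lemma 5, their tolls add at least
$$\frac1{16}\cdot\frac{\rho(N^{1/3}/2)}{(10N)^{1/3}}$$
to the cost of the word.

For $N=10^t$ with different $t$, these sets of rounds are disjoint, because their lengths differ. Hence
$$\sum_t\frac{\rho(10^{t/3}/2)}{10^{(t+1)/3}}<\infty.$$
Each $m\in R$ is counted in the term with the least $t$ such that $10^{t/3}\ge2m$. The denominator of that term is less than $10m$. So $\sum_{m\in R}1/m<\infty$. □

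### 5.3 Undecidability and the Set of Values

It remains to control the red steps.

**Lemma 8.** *From a program that prints a finite or infinite sequence of positive integers $q_1,q_2,\dots$, one can construct a counter machine with the following property. The set $R$ is a union of successive intervals $I_1,I_2,\dots$, one for each printed number, and*
$$\frac1{6q_i}\le\sum_{m\in I_i}\frac1m\le\frac1{q_i}.$$
*The machine completes $I_i$ before it simulates the program beyond the $i$-th print.*

*Proof.* Simulate the program by a counter machine [Minsky, 1967] that delivers each printed number in a counter. If the program halts, the machine loops in a non-red state. An extra counter, the clock, is incremented at every step outside the transfers described next.

When $q_i$ is printed, suspend the simulation and transfer the clock into an empty counter. This takes $\ell_i$ steps, where $\ell_i-1$ is the value of the clock. Make $q_i$ passes that move this value between two counters, each in $\ell_i$ steps. Then erase the value in one more pass of $\ell_i$ steps, and resume the simulation. Only this last pass uses red states.

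The clock counts the passes, so $\ell_{i+1}\ge2\ell_i$. The $i$-th transfer therefore ends by time $\sum_{j\le i}2\ell_j\le4\ell_i$. Thus $I_i$ consists of $\ell_i$ indices between $q_i\ell_i$ and $(q_i+5)\ell_i$. □

A real is *left-computably-enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. Such a real need not be computable. The halting probability $\Omega$ is an example [Chaitin, 1975].

**Theorem 2.** *The following hold for blind POMDPs with costs in $\{0,1\}$.*

1. *For every rational $\epsilon\in(0,1)$, no algorithm distinguishes $V^*\le\epsilon$ from $V^*=\infty$. No algorithm distinguishes $V^*\le\epsilon$ from $V^*=1$, even if some action leads from every non-goal state to the goal at cost 1.*
2. *Deciding whether $V^*<\infty$ is $\Sigma^0_2$-complete.*
3. *A real number is the value of such a POMDP if and only if it is nonnegative and left-c.e. The POMDP can be chosen without dead ends.*

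*Proof.* We apply Section 5.2 to the machines of Lemma 8. For an integer $K\ge1$, we can also add an action *quit* that leads from every non-goal state to the goal in exactly $K$ steps of cost 1. The goal cannot be reached in any other way, so the new value is $\min(V^*,K)$. The new POMDP has no dead ends.

(1) Given a Turing machine, use the program that waits for it to halt and then prints 1 forever. If the Turing machine does not halt, then $V^*\le\epsilon$ by (8). If it halts, then $V^*=\infty$ by Lemmas 7 and 8. Adding *quit* with $K=1$ gives the second statement.

(2) By (1) of Section 2, finiteness says that some integer bounds every $V_T$. This is a $\Sigma^0_2$ condition. Deciding whether a computably enumerable set is finite is $\Sigma^0_2$-complete [Soare, 1987]. Use the program that prints 1 whenever a new element of the set appears. By Lemmas 7 and 8, $V^*$ is finite exactly when the set is finite.

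(3) Every finite value is left-c.e., because $V_T\uparrow V^*$. The value 0 is trivial to realize. Let $\alpha>0$ be the limit of a computable nondecreasing sequence of rationals $\alpha_s$, and fix a rational $\epsilon$ with $0<\epsilon<\min(\alpha,1)$.

The maps from a program to its counter machine and to its POMDP are computable. By the recursion theorem [Soare, 1987], we may therefore write a program that knows its own counter machine and POMDP.

Our program runs through all tuples $(u,k,s,q)$, visiting each infinitely often. Here $u$ is a finite sequence of phases, $k\ge3$ and $s,q\ge1$. Let $R'$ be the union of the intervals belonging to the numbers printed so far. The program computes $R'$ by running its counter machine until these intervals are complete. This terminates, since by Lemma 8 it involves only steps that the program has already made. The program then prints $q$ if
$$E(u,k)+2\sum_{m\in R'}\frac1{\max(m,k)}+\frac2q\le\alpha_s. \tag{9}$$

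We first show $V^*\le\alpha$. If nothing is printed, this follows from (8). Otherwise fix $T$, and choose a print $i$ such that $R\cap[1,T]\subseteq I_1\cup\dots\cup I_i$. Inequality (9) held at that print, with $R'=I_1\cup\dots\cup I_{i-1}$ and $q=q_i$. Since $\sum_{m\in I_i}1/m\le1/q_i$, Lemma 6 gives $V_T\le\alpha_s\le\alpha$. As $T$ was arbitrary, $V^*\le\alpha$.

Suppose that $V^*<\alpha$. By Lemma 7, $\sum_{m\in R}1/m$ converges. Hence $\sum_{m\in R}1/\max(m,k)$ tends to zero as $k\to\infty$. Using the second part of Lemma 7, choose $k$, and then $u$, $s$ and $q$, so that (9) holds with all of $R$ in place of $R'$. The program prints $q$ at every visit to this tuple. By Lemma 8, each of these prints adds at least $1/(6q)$ to $\sum_{m\in R}1/m$. So the sum diverges, a contradiction.

Thus $V^*=\alpha$. Adding *quit* with $K>\alpha$ removes the dead ends and preserves the value. □

In particular, one fixed POMDP without dead ends has value $\Omega$. Its lower bounds $V_T$ are computable and converge to $\Omega$. Hence no algorithm produces upper bounds that converge to its value, and no computable search depth $T(\epsilon)$ guarantees $V_{T(\epsilon)}\ge V^*-\epsilon$.

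**Theorem 3.** *Fix a cost sensor $(\nu_0,\nu_1)$. The class of nonnegative-cost POMDPs equipped with this sensor is approximable if and only if $\nu_0\ne\nu_1$.*

*Proof.* If $\nu_0\neq\nu_1$, apply Corollary 1. If $\nu_0=\nu_1$, the signals are independent noise that the agent could generate itself. They do not change the value, so Theorem 2 applies. □

## 6 Conclusions

Strict positivity of costs is not needed to approximate a nonnegative total cost. Any informative cost sensor suffices, although near-optimal policies may then need unbounded memory. Without a sensor, the optimal cost can be any nonnegative left-c.e. real.

We have not optimized the depth (3), and we make no claim about the practical performance of Algorithm 1. An impostor also need not make a particular instance hard, as the blind example of Section 3 shows. Natural next steps are to determine the complexity of approximation under an informative sensor, and to build sequential tests into the upper bounds of point-based solvers.
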